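\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\mbf}[1]{\boldsymbol{#1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}

\title{Quiz Show Games: \\ A Complete Solution for Two Prize Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A contestant chooses the order in which to attempt $n$ questions. She collects a main prize for each correct answer until her first mistake, for which she collects a consolation prize. An adversarial host divides one fixed budget among the main prizes and another among the consolation prizes. \cite{yao2026} placed this game in a more general one, played between a polymatroid base and a sum of two simplices, and gave an upper bound on its value with a sufficient condition for equality. We solve the quiz show game in closed form for all positive budgets and all success probabilities in $(0,1)$. For this game we determine exactly when their bound is tight, and prove their conjecture that the ratio of the value to the bound is non-decreasing in the main budget. For the general game we express the value as a minimum over sets and nested pairs of sets, and we compute optimal strategies in strongly polynomial time. Our closed form extends to the general game under a monotonicity condition on one simplex, and this condition is necessary if the formula is to hold for every choice of the other.
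\end{abstract}

\section{Introduction}

In the Quiz Show Problem of \cite{kadane1969}, a contestant attempts questions one at a time, in an order of her choice, until she gives a wrong answer or runs out of questions. Correct answers earn main prizes, and the wrong answer earns a consolation prize. When the prizes are known, an index rule gives the best order.

\cite{yao2026} let an adversarial host set the prizes. Their games model searches that may be cut short, such as a reconnaissance flight or a series of nuclear inspections, in which the searcher does not know where the valuable information lies. Of their three variants, they solved one and reduced another to a known game. In the third, the host has separate budgets for the two kinds of prize. Their main theorem gives a sufficient condition under which he should make the contestant indifferent among all orders. They verified the condition when the main budget is large, and left the general solution open.

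In this paper we solve the third variant, and also the more general model in which their theorem is stated.

\subsection{Problem Definitions and Main Results}

Let $V=\{1,\dots,n\}$ be the set of questions. The contestant answers question $i$ correctly with probability $\alpha_i\in(0,1)$, independently of the others. The budgets $M,C>0$ are fixed. In the {\em quiz show game}, the host chooses an {\em allocation}, that is, a pair of probability vectors $(\mbf q,\mbf q')$. Question $i$ then carries the main prize $r_i=Mq_i$ and the consolation prize $r'_i=Cq'_i$. Without seeing the allocation, the contestant chooses a permutation $\sigma$ of $V$, possibly at random. She maximizes her expected winnings, and he minimizes them.

The {\em general game} is specified by a non-decreasing submodular function $f:2^V\to\mathbb R_+$ with $f(\emptyset)=0$, and by two positive vectors $\mbf a,\mbf b$. Player~1, the maximizer, chooses a point $\mbf x$ in the base $\cB(f)$ of the polymatroid of $f$. Player~2 chooses an allocation, which we identify with the vector $\mbf y$ given by $y_i=a_iq_i+b_iq'_i$. The payoff is $\mbf x^T\mbf y$, and $v$ denotes the value. Theorem~4 of \cite{yao2026} gives a bound $v\le v_k$, with equality if a certain vector $\mbf x^k$ lies in $\cB(f)$.

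In Section~\ref{sec:general} we solve the general game without this hypothesis, and without their monotonicity assumption on $\mbf a$ and $\mbf b$. Player~2 always has an optimal strategy $\mbf y$ whose coordinates take at most two positive values, and this yields a formula for $v$ (Theorem~\ref{thm:value}). Standard parametric search finds optimal strategies in strongly polynomial time (Theorem~\ref{thm:alg}).

In Section~\ref{sec:closed} we obtain a closed form when the pair $(f,\mbf a)$ is {\em average-decreasing}, a condition that does not involve $\mbf b$ (Theorem~\ref{thm:closed}). It is written in terms of the known solution of the game for $\mbf b$ alone. If the condition fails, the formula fails for some $\mbf b$ (Proposition~\ref{prop:sharp}).

Every quiz show game is average-decreasing, and Section~\ref{sec:quiz} gives its solution (Theorem~\ref{thm:quiz}). There is an explicit threshold such that $v=v_k$ if and only if $M/C$ is at least the threshold. Below it, the host equalizes as far as the main budget allows, and spreads the remaining consolation money over a group of the easiest questions. We also prove, for every quiz show game, the conjecture of \cite{yao2026} that $v/v_k$ is non-decreasing in $M$.

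\section{Previous work}

We collect here the results that we use or extend.

\subsection{Quiz Show Problems and Polymatroids}\label{sec:poly}

Write $\mbf x(S)=\sum_{i\in S}x_i$, and let $\mbf 1_S$ be the indicator vector of $S$. The polymatroid of $f$ and its base are
\[
\cP(f)=\{\mbf x\in\mathbb R^n_+:\mbf x(S)\le f(S)\text{ for all }S\subseteq V\},\qquad
\cB(f)=\{\mbf x\in\cP(f):\mbf x(V)=f(V)\}.
\]
We need three facts from \cite{edmonds1970}. First, the vertices of $\cB(f)$ are the vectors $\mbf x^\sigma$ given by $x^\sigma_i=f(S\cup\{i\})-f(S)$, where $S$ is the set of elements preceding $i$ in $\sigma$. Second, every point of $\cP(f)$ lies coordinatewise below a point of $\cB(f)$, which can be found by raising each coordinate in turn as far as possible. Third, if $S_1\subseteq\dots\subseteq S_p$ and $\mu_1,\dots,\mu_p\ge0$, then
\begin{equation}\label{eq:greedy}
\max_{\mbf x\in\cB(f)}\sum_j\mu_j\mbf x(S_j)=\sum_j\mu_jf(S_j).
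\end{equation}

Let $\rho_i=(1-\alpha_i)/\alpha_i$ and $g(S)=1-\prod_{i\in S}\alpha_i$. For $f=g$, the coordinate $x_i^\sigma$ is the probability that the quiz ends with a wrong answer to question $i$ \citep{kodialam2001,agnetis2009}. The probability of winning the main prize for question $i$ is $x_i^\sigma/\rho_i$. Hence, as \cite{yao2026} observed, the quiz show game is the general game with
\begin{equation}\label{eq:quiz}
f=g,\qquad a_i=M/\rho_i,\qquad b_i=C.
\end{equation}

Suppose $\mbf x\in\cP(g)$ and $\mbf x(S)=g(S)$. Then
\begin{equation}\label{eq:tight}
x_i/\rho_i>x_j/\rho_j\qquad\text{for all }i\in S,\ j\notin S.
\end{equation}
Indeed, $x_i\ge g(S)-g(S\setminus\{i\})=\rho_i(1-g(S))$, while $x_j\le g(S\cup\{j\})-g(S)=\alpha_j\rho_j(1-g(S))$. Similar ordering arguments appear in \cite{hellerstein2023} and in Lemma~6 of \cite{yao2026}.

\subsection{The Game with One Simplex}\label{sec:one}

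\cite{hellerstein2023} studied the game in which Player~1 chooses $\mbf x\in\cB(f)$, Player~2 chooses $i\in V$, and the payoff is $a_ix_i$. Its value is the minimum of $f(S)/\sum_{i\in S}a_i^{-1}$ over nonempty sets $S$, and the lexicographically optimal base of \cite{fujishige1980} is optimal for Player~1. They call the payoff {\em decreasing} if $a_ix_i^\sigma\ge a_jx_j^\sigma$ whenever $i$ precedes $j$ in $\sigma$. The search and rescue game of \cite{lidbetter2020}, which is the quiz show game without consolation prizes, has this property.

\subsection{The Equalizing Strategy}\label{sec:source}

Theorem~4 of \cite{yao2026} assumes that $a_1\le\dots\le a_n$ and $b_1\ge\dots\ge b_n$. Let $k$ be the least index with $\sum_{i>k}1/b_i\le\sum_{i\le k}1/a_i$, and put
\[
\lambda_k=\frac{a_k+b_k}{a_k\sum_{i\le k}1/a_i+b_k\sum_{i>k}1/b_i},\qquad
v_k=\lambda_kf(V),\qquad
x_i^k=\frac{v_k}{a_k+b_k}\max\Big\{\frac{a_k}{a_i},\frac{b_k}{b_i}\Big\}.
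\]
The theorem says that $\mbf y^k=\lambda_k\mbf 1_V$ is a strategy, so that $v\le v_k$, and that $\mbf x^k$ and $\mbf y^k$ are optimal if $\mbf x^k\in\cB(f)$. Their Corollary~5 verifies this condition in the quiz show game when $M/C>\rho_1+\dots+\rho_{n-1}$. In one of their numerical examples, $v$ is less than a third of $v_k$.

\subsection{Other Relevant Work}\label{sec:other}

Our algorithms use the parametric search of \cite{megiddo1979} and two further results. \cite{iwata2002} showed that a submodular function can be minimized with a number of additions, subtractions, comparisons and oracle calls that is polynomial in $n$. \cite{frederickson1984} showed that the entry of any given rank in an $n\times n$ matrix with sorted rows and columns can be found in time $O(n)$, given constant-time access to the entries. Combining parametric search with Iwata's algorithm is due to \cite{nagano2007}; see also \cite{norton1992} for linear programs in fixed dimension. The condition in Section~\ref{sec:closed} is a form of the average monotonicity introduced for cooperative games by \cite{izquierdo2001}.

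\section{Strategies and Payoffs}

We assume throughout that $f(\{i\})>0$ for every $i$, since otherwise Player~2 puts both budgets on $i$ and the value is zero. Little is lost by taking $\mbf a$ and $\mbf b$ positive, since a zero coordinate lets Player~2 discard a budget and leaves a game with one simplex. We label the elements so that
\[
a_1/b_1\le\dots\le a_n/b_n.
\]
This is always possible, and it already holds under the assumption of Subsection~\ref{sec:source}.

Let $u_i=1/a_i$ and $w_i=1/b_i$. For $S\subseteq V$ and $0\le m\le n$, put
\[
U_m(S)=\sum_{i\in S,\,i\le m}u_i,\qquad W_m(S)=\sum_{i\in S,\,i>m}w_i,\qquad D_m(S)=U_m(S)-W_m(S).
\]
We omit the argument when $S=V$. Let $\vee$ denote the coordinatewise maximum, and for $\theta\in[0,1]$ define
\[
\mbf z^\theta=\theta\mbf u\vee(1-\theta)\mbf w,\qquad
\psi(\theta)=\max_{S\ne\emptyset}\frac{\mbf z^\theta(S)}{f(S)}.
\]
Set $\theta_m=a_m/(a_m+b_m)$ for $m\in V$, with $\theta_0=0$ and $\theta_{n+1}=1$. These numbers are non-decreasing, and
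\begin{equation}\label{eq:pieces}
\mbf z^\theta(S)=\theta U_m(S)+(1-\theta)W_m(S)\qquad\text{for }\theta_m\le\theta\le\theta_{m+1}.
\end{equation}
For $m\in V$ let $v_m=f(V)/\mbf z^{\theta_m}(V)$ and $\mbf x^m=v_m\mbf z^{\theta_m}$, and let $k=\min\{m:D_m\ge0\}$. This agrees with the notation of Subsection~\ref{sec:source}. By \eqref{eq:pieces}, the slopes of $\theta\mapsto\mbf z^\theta(V)$ are $D_0<\dots<D_n$, so $\theta_k$ minimizes this function. In particular, $v_k=\max_mv_m$.

Player~1's problem reduces to one in the plane.

\begin{lemma}\label{lem:plane}
A strategy $\mbf x\in\cB(f)$ guarantees a payoff of at least $c>0$ if and only if $\mbf x\ge c\mbf z^\theta$ for some $\theta\in[0,1]$. Consequently, with $K=\{(s,t)\in\mathbb R_+^2:s\mbf u\vee t\mbf w\in\cP(f)\}$,
\[
v=\max_{(s,t)\in K}(s+t)=\frac1{\min_\theta\psi(\theta)},
\]
and $\mbf x\in\cB(f)$ is optimal if and only if $\mbf x\ge v\mbf z^\theta$ for a minimizer $\theta$ of $\psi$.
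\end{lemma}
\begin{proof}
The strategy $\mbf x$ guarantees $\min_ia_ix_i+\min_ib_ix_i$. This is at least $c$ exactly when, for some $\theta$, the two minima are at least $c\theta$ and $c(1-\theta)$, that is, when $\mbf x\ge c\mbf z^\theta$. For a given $\theta$, such an $\mbf x\in\cB(f)$ exists if and only if $c\mbf z^\theta\in\cP(f)$. This is equivalent both to $(c\theta,c(1-\theta))\in K$ and to $c\psi(\theta)\le1$.
\end{proof}

Next we describe two families of strategies for Player~2. The first applies the equalizing construction of \cite{yao2026} to a nonempty subset $S$. Let $\kappa$ be the least index with $D_\kappa(S)\ge0$, which must lie in $S$, and let
\[
\lambda(S)=\frac1{\mbf z^{\theta_\kappa}(S)}=\frac{a_\kappa+b_\kappa}{Z},\qquad\text{where }Z=1+a_\kappa U_{\kappa-1}(S)+b_\kappa W_\kappa(S).
\]
For $i\in S$, put $q_i=\lambda(S)u_i$ if $i<\kappa$ and $q_i'=\lambda(S)w_i$ if $i>\kappa$. Put the rest of both budgets on $\kappa$. This gives $q_\kappa=-b_\kappa D_{\kappa-1}(S)/Z\ge0$ and $q'_\kappa=a_\kappa D_\kappa(S)/Z\ge0$, so that $y_\kappa=a_\kappa b_\kappa(u_\kappa+w_\kappa)/Z=\lambda(S)$. Hence $\lambda(S)\mbf 1_S$ is a strategy, which we call a {\em one-level strategy}.

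For the second family, call a triple $(S,T,m)$ {\em admissible} if $S\subsetneq T\subseteq V$ and $D_m(S)D_m(T)<0$. The equations
\begin{equation}\label{eq:two}
\mu_1U_m(S)+\mu_2U_m(T)=1,\qquad \mu_1W_m(S)+\mu_2W_m(T)=1
\end{equation}
then have the unique solution
\[
(\mu_1,\mu_2)=\frac{\big(|D_m(T)|,\ |D_m(S)|\big)}{|D_m(T)|\,U_m(S)+|D_m(S)|\,U_m(T)}.
\]
The {\em two-level strategy} $\mbf y=\mu_1\mbf 1_S+\mu_2\mbf 1_T$ comes from the allocation with $q_i=y_iu_i$ for $i\le m$, with $q'_i=y_iw_i$ for $i>m$, and with all other entries zero.

\section{The General Model}\label{sec:general}

\subsection{The Value of the Game}

These two families always contain an optimal strategy.

\begin{theorem}\label{thm:value}
The value of the general game is
\[
v=\min\left\{\min_{S\ne\emptyset}\lambda(S)f(S),\ \min_{(S,T,m)\text{ admissible}}\frac{|D_m(T)|\,f(S)+|D_m(S)|\,f(T)}{|D_m(T)|\,U_m(S)+|D_m(S)|\,U_m(T)}\right\},
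\]
where an empty minimum is $+\infty$. A one-level or two-level strategy attaining the minimum is optimal for Player~2.
\end{theorem}
\begin{proof}
By \eqref{eq:greedy}, each term is the largest payoff against the corresponding strategy, so each term is at least $v$. We must find one that is at most $v$.

Call an allocation {\em separated} if there are no $i<j$ with $q'_i>0$ and $q_j>0$. We first show that some optimal allocation is separated. Take an optimal allocation minimizing $\sum_iiq_i$, and suppose it has such a pair $i<j$. For small $\varepsilon>0$, move $\varepsilon u_i$ from $q_j$ to $q_i$, and move $\varepsilon w_i$ from $q'_i$ to $q'_j$. Then $y_i$ is unchanged and $y_j$ changes by $\varepsilon(b_j/b_i-a_j/a_i)\le0$. The new allocation is optimal and has smaller $\sum_iiq_i$, a contradiction.

For any allocation we can write $\mbf y=\sum_{j=1}^p\mu_j\mbf 1_{S_j}$ uniquely, with $\emptyset\ne S_1\subsetneq\dots\subsetneq S_p$ and all $\mu_j>0$. Choose a separated optimal allocation for which the total number of positive quantities $\mu_j,q_i,q'_i$ is least, and let $T=S_p$. Regard these quantities as the unknowns in the $|T|+2$ equations
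\begin{equation}\label{eq:system}
a_iq_i+b_iq'_i=\sum_{j:\,i\in S_j}\mu_j\quad(i\in T),\qquad\sum_iq_i=\sum_iq'_i=1,
\end{equation}
keeping the sets fixed and the other entries of $\mbf q,\mbf q'$ at zero. Every non-negative solution is a separated allocation, against which the largest payoff is $\sum_j\mu_jf(S_j)$.

We claim that \eqref{eq:system} has only one real solution. Otherwise there is a line of solutions through ours. Its non-negative part is a bounded segment with our solution in its interior. The linear function $\sum_j\mu_jf(S_j)$ attains its minimum over the segment there, so it is constant on the segment. An endpoint is then optimal and has fewer positive quantities, a contradiction.

The number of unknowns is $p+|T|+e$, where $e$ counts the indices $i$ with $q_iq'_i>0$. Uniqueness therefore gives $p+e\le2$.

If $p=2$, then $e=0$. Let $m$ be the largest index with $q_m>0$. By separation, $q_i=y_iu_i$ for $i\le m$ and $q'_i=y_iw_i$ for $i>m$. Eliminating these unknowns turns \eqref{eq:system} into \eqref{eq:two} with $S=S_1$. Subtracting the two equations gives $\mu_1D_m(S)+\mu_2D_m(T)=0$. By uniqueness, $D_m(S)$ and $D_m(T)$ are not both zero. Hence $(S,T,m)$ is admissible, and its term equals $v$.

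If $p=1$, then $v=\mu_1f(T)$. For every $\theta$,
\[
\mu_1\mbf z^\theta(T)=\sum_iz_i^\theta(a_iq_i+b_iq'_i)\ge\theta\sum_iq_i+(1-\theta)\sum_iq'_i=1.
\]
Thus $\mu_1\ge\lambda(T)$, and $\lambda(T)f(T)\le v$.
\end{proof}

The bound $v_k$ is the single term $\lambda(V)f(V)$ of this formula. We can now say exactly when it is attained.

\begin{corollary}\label{cor:iff}
If $D_k>0$, then $v=v_k$ if and only if $\mbf x^k\in\cB(f)$, and in that case $\mbf x^k$ is Player~1's only optimal strategy. If $D_k=0$, then $v=v_k$ if and only if the segment from $\mbf x^k$ to $\mbf x^{k+1}$ meets $\cB(f)$.
\end{corollary}
\begin{proof}
Since $v\le v_k$, Lemma~\ref{lem:plane} shows that $v=v_k$ if and only if $\mbf x\ge v_k\mbf z^\theta$ for some $\mbf x\in\cB(f)$ and some $\theta$. But $v_k\mbf z^\theta(V)\ge v_k\mbf z^{\theta_k}(V)=\mbf x(V)$. So this inequality forces $\mbf x=v_k\mbf z^\theta$, with $\theta$ minimizing $\mbf z^\theta(V)$. If $D_k>0$, the only minimizer is $\theta_k$. If $D_k=0$, then $k<n$ and $v_{k+1}=v_k$, and the minimizers form the interval $[\theta_k,\theta_{k+1}]$, on which $\mbf z^\theta$ is affine.
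\end{proof}

\subsection{Computing Optimal Strategies}

In the next theorem, Player~1's strategy is returned as a point of $\cB(f)$. Such a point can afterwards be written as a mixture of at most $n$ permutations in strongly polynomial time \citep[see][]{hellerstein2023}.

\begin{theorem}\label{thm:alg}
Given a value oracle for $f$, the value of the general game and optimal strategies for both players can be computed in strongly polynomial time. If $f=g$, then $O(n\log n)$ arithmetic operations and comparisons suffice, for any positive $\mbf a$ and $\mbf b$.
\end{theorem}
\begin{proof}
The function $\psi$ is the maximum of the {\em lines}
\[
\theta\mapsto\frac{\theta\mbf u(A)+(1-\theta)\mbf w(B)}{f(A\cup B)},
\]
where $A$ and $B$ are disjoint and not both empty. Call a line {\em active} at $\theta$ if it equals $\psi$ there. It is enough to find a {\em certificate}: a point $\theta^*$ with two active lines $(A_1,B_1)$ and $(A_2,B_2)$, one of negative slope and one of non-negative slope.

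Indeed, $\theta^*$ then minimizes $\psi$, so $v=1/\psi(\theta^*)$. Raising the coordinates of $v\mbf z^{\theta^*}$ in turn takes $n$ submodular minimizations and gives an optimal strategy for Player~1. The signs of the slopes allow us to choose $\mu_1,\mu_2\ge0$ with $\sum_j\mu_j\mbf u(A_j)=\sum_j\mu_j\mbf w(B_j)=1$. The allocation $q_i=u_i\sum_{j:i\in A_j}\mu_j$, $q'_i=w_i\sum_{j:i\in B_j}\mu_j$ has $\mbf y=\sum_j\mu_j\mbf 1_{A_j\cup B_j}$. It is optimal, because it holds the payoff to at most
\[
\sum_j\mu_jf(A_j\cup B_j)=v\sum_j\mu_j\big(\theta^*\mbf u(A_j)+(1-\theta^*)\mbf w(B_j)\big)=v.
\]

To evaluate $\psi(\theta)$ we use Newton's method. Start with $S=V$. Put $c=\mbf z^\theta(S)/f(S)$, and minimize $cf(X)-\mbf z^\theta(X)$ over $X\subseteq V$. If the minimum is zero, then $c=\psi(\theta)$, and splitting $S$ according to whether $\theta u_i\ge(1-\theta)w_i$ gives an active line. Otherwise replace $S$ by a minimizer and repeat; this increases $c$. If $X$ and $Y$ are minimizers for $c<c'$ respectively, then
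\[
\mbf z^\theta(Y\setminus X)/c\le f(X\cup Y)-f(X)\le f(Y)-f(X\cap Y)\le\mbf z^\theta(Y\setminus X)/c'.
\]
Since $\mbf z^\theta$ is positive, $Y\subseteq X$. So the sets $S$ strictly shrink, and there are at most $n$ iterations.

Now run this method with $\theta$ left symbolic, using Iwata's algorithm for the minimizations. Every number compared is an affine function of $\theta$. We maintain an interval with an active line of negative slope at its left end and an active line of non-negative slope at its right end. Initially the interval is $[0,1]$, with $A=\emptyset$ on the left and $B=\emptyset$ on the right. Whenever two functions being compared cross inside the interval, we find an active line at the crossing point, and move the appropriate end there. The comparison then has the same outcome throughout the interior of the interval.

The run ends with a line that is active on the whole remaining interval. With one of the two stored lines, it forms a certificate. The number of operations is polynomial in $n$. All numbers have polynomial size, since Iwata's algorithm only adds and subtracts values $cf(X)-\mbf z^\theta(X)$. This proves the first statement.

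Suppose now that $f=g$. Apply \eqref{eq:tight} to $\mbf z^\theta/\psi(\theta)$. It shows that a set attaining $\psi(\theta)$ is an initial segment when $V$ is ordered by non-increasing $z_i^\theta/\rho_i$. Sort the lists $(u_i/\rho_i)$ and $(w_i/\rho_i)$ once. For any $\theta$, scale them by $\theta$ and $1-\theta$, merge them, and keep the first occurrence of each index. This gives the required order, and hence an active line, in $O(n)$ operations.

The merged order changes only where $\theta/(1-\theta)=(w_j/\rho_j)/(u_i/\rho_i)$ for some $i,j$. These $n^2$ ratios form a matrix with sorted rows and columns. We perform a binary search over their ranks, using the selection algorithm of Subsection~\ref{sec:other} and updating the interval as above. After $O(n\log n)$ operations, no such point lies inside the interval. On it, $\psi$ is the upper envelope of $n$ known lines, which takes $O(n\log n)$ operations to compute. The envelope and the two stored lines supply a certificate.

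It remains to raise $\mbf x=v\mbf z^{\theta^*}$ to a point of $\cB(g)$ within this bound. After sorting the ratios $x_i/\rho_i$, find $s\ge0$ with $\sum_i\max\{s\rho_i,x_i\}=g(V)$. Then $s\mbf\rho\vee\mbf x\in\cB(g)$ by Lemma~\ref{lem:fill} below, which does not depend on the present theorem.
\end{proof}

\section{Average-Decreasing Payoffs}\label{sec:closed}

For $S\subsetneq V$, let
\[
\gamma(S)=\frac{f(V)-f(S)}{\mbf u(V\setminus S)}.
\]
We say that $(f,\mbf a)$ is {\em average-decreasing} if $\gamma$ is non-increasing with respect to inclusion. In the terms of \cite{izquierdo2001}, the cooperative game $T\mapsto f(V)-f(V\setminus T)$ is average monotonic with respect to $\mbf u$. The condition is unaffected by scaling $\mbf a$.

A decreasing payoff, in the sense of Subsection~\ref{sec:one}, is average-decreasing. To see this, let $i\in S\subsetneq V$, and let $\sigma$ list $S\setminus\{i\}$, then $i$, then the rest. Then $\gamma(S)$ is the average of $a_jx_j^\sigma$ over $j\notin S$, with weights $u_j$. Passing to $\gamma(S\setminus\{i\})$ adds the term $a_ix_i^\sigma$, which is at least as large as the others.

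In the quiz show game, $a_ix_i^\sigma$ is $M$ times the probability of answering every question up to and including $i$ correctly. This decreases along $\sigma$, so every quiz show game is average-decreasing.

The next lemma is the key step. It says that filling up a feasible vector in proportion to $\mbf u$ violates no constraint before the total reaches $f(V)$.

\begin{lemma}\label{lem:fill}
Suppose $(f,\mbf a)$ is average-decreasing. Let $\mbf z\in\cP(f)$, let $s\ge0$ and let $\mbf x=s\mbf u\vee\mbf z$. If $\mbf x(V)=f(V)$, then $\mbf x\in\cB(f)$.
\end{lemma}
\begin{proof}
Let $S\subsetneq V$. If $s\ge\gamma(S)$, then
\[
\mbf x(S)=f(V)-\mbf x(V\setminus S)\le f(V)-\gamma(S)\mbf u(V\setminus S)=f(S).
\]
If $s<\gamma(S)$, let $S_0=\{i\in S:z_i>su_i\}$. Since $\gamma(S_0)\ge\gamma(S)$,
\[
f(S)-f(S_0)=\gamma(S_0)\mbf u(V\setminus S_0)-\gamma(S)\mbf u(V\setminus S)\ge\gamma(S)\mbf u(S\setminus S_0)\ge s\mbf u(S\setminus S_0).
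\]
Hence $\mbf x(S)=\mbf z(S_0)+s\mbf u(S\setminus S_0)\le f(S_0)+s\mbf u(S\setminus S_0)\le f(S)$.
\end{proof}

To state the solution, define
\[
\tau=\min_{S\ne\emptyset}\frac{f(S)}{\mbf w(S)},\qquad
t_m=(1-\theta_m)v_m=\frac{f(V)}{(a_m/b_m)U_m+W_m},\qquad
N=|\{m\in V:t_m>\tau\}|,
\]
and let $R$ be a set attaining $\tau$. Thus $\tau$ is the value of the one-simplex game for $\mbf b$, and $t\mbf w\in\cP(f)$ exactly when $0\le t\le\tau$.

\begin{theorem}\label{thm:closed}
Suppose $(f,\mbf a)$ is average-decreasing, and let $\mbf b$ be any positive vector. Then $N<n$, and the following hold.
\begin{enumerate}
\item[(i)] If $U_N<W_N$, then $\mbf x^k$ and $\mbf y^k$ are optimal and $v=v_k$.
\item[(ii)] If $U_N\ge W_N$, let $s^*=(f(V)-\tau W_N)/U_N$. Then $v=s^*+\tau$, and optimal strategies are
\[
x_i^*=\begin{cases}s^*u_i,&i\le N,\\ \tau w_i,&i>N,\end{cases}
\qquad
\mbf y^*=\frac{\mbf 1_V}{U_N}+\Big(1-\frac{W_N}{U_N}\Big)\frac{\mbf 1_R}{\mbf w(R)}.
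\]
\end{enumerate}
Moreover, $v<v_k$ if and only if $U_N>W_N$, and in that case $\mbf x^*$ is Player~1's only optimal strategy.
\end{theorem}
\begin{proof}
Since $f(V)/t_m=\sum_i\max\{(a_m/b_m)u_i,w_i\}$, the sequence $t_m$ is non-increasing. So $t_m>\tau$ if and only if $m\le N$. The vector $\mbf x^n$ is a multiple of $\mbf u$, so it lies in $\cB(f)$ by Lemma~\ref{lem:fill} with $\mbf z=\mbf 0$. As $\mbf x^n\ge t_n\mbf w$, we get $t_n\le\tau$, and hence $N<n$.

In case (i) we have $D_N<0$, so $k>N$ and $t_k\mbf w\in\cP(f)$. By Lemma~\ref{lem:fill}, the vector $\mbf x^k=\theta_kv_k\mbf u\vee t_k\mbf w$ lies in $\cB(f)$. It guarantees $v_k$ by Lemma~\ref{lem:plane}, and $\mbf y^k$ holds the payoff to $v_k$.

In case (ii) we have $N\ge k\ge1$. Note that
\[
(a_{N+1}/b_{N+1})U_{N+1}+W_{N+1}=(a_{N+1}/b_{N+1})U_N+W_N.
\]
So the inequalities $t_N>\tau\ge t_{N+1}$ rearrange to
\begin{equation}\label{eq:between}
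\frac{a_N}{b_N}<\frac{s^*}{\tau}\le\frac{a_{N+1}}{b_{N+1}}.
\end{equation}
It follows that $\mbf x^*=s^*\mbf u\vee\tau\mbf w$. Its coordinates sum to $s^*U_N+\tau W_N=f(V)$, so $\mbf x^*\in\cB(f)$ by Lemma~\ref{lem:fill}. It guarantees $s^*+\tau$.

For Player~2, put $q_i=u_i/U_N$ for $i\le N$ and $q'_i=w_i/U_N$ for $i>N$. This makes every $y_i$ equal to $1/U_N$, and leaves a share $1-W_N/U_N\ge0$ of the second budget unspent. Spreading that share over $R$ in proportion to $\mbf w$ gives $\mbf y^*$. For every $\mbf x\in\cB(f)$,
\[
\mbf x^T\mbf y^*\le\frac{f(V)}{U_N}+\Big(1-\frac{W_N}{U_N}\Big)\frac{f(R)}{\mbf w(R)}=s^*+\tau.
\]
This proves (ii).

If $U_N=W_N$, then $k=N$ and $v=f(V)/U_N=v_k$. If $U_N>W_N$, then the identity $\theta_Nv_NU_N+t_NW_N=f(V)$ and the inequality $t_N>\tau$ give
\[
v_k\ge v_N=\theta_Nv_N+t_N=\frac{f(V)}{U_N}+\Big(1-\frac{W_N}{U_N}\Big)t_N>v.
\]
For uniqueness, consider any $s,t\ge0$ with
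\begin{equation}\label{eq:relax}
t\le\tau\qquad\text{and}\qquad(s\mbf u\vee t\mbf w)(V)\le f(V).
\end{equation}
They satisfy $sU_N+tW_N\le f(V)$, so whenever $U_N\ge W_N$,
\begin{equation}\label{eq:upper}
s+t\le\frac{f(V)}{U_N}+\Big(1-\frac{W_N}{U_N}\Big)t\le s^*+\tau.
\end{equation}
If $\mbf x$ is optimal, then $s=\min_ia_ix_i$ and $t=\min_ib_ix_i$ satisfy \eqref{eq:relax} and give equality in \eqref{eq:upper}. When $U_N>W_N$ this forces $t=\tau$ and $s=s^*$. Then $\mbf x\ge\mbf x^*$, and the two vectors have the same total, so they are equal.
\end{proof}

We next follow the solution as the first budget grows.

\begin{corollary}\label{cor:ratio}
Suppose $(f,\mbf a)$ is average-decreasing, and let $M^*=U_N/W_N$. In the game with $\mbf a$ replaced by $M\mbf a$, the ratio $v/v_k$ is strictly increasing for $0<M\le M^*$, and equals $1$ for all positive $M\ge M^*$.
\end{corollary}
\begin{proof}
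The replacement leaves $\tau$, $t_m$, $N$ and $W_N$ unchanged. It turns $U_N$ into $U_N/M$, turns $s^*$ into $Ms^*$, and turns $v_m$ into $t_m(1+Ma_m/b_m)$. For $M\ge M^*$, Theorem~\ref{thm:closed} gives $v=v_k$. For $M\le M^*$ we are in case (ii), so $k\le N$. Since $v_k=\max_mv_m$,
\[
\frac v{v_k}=\min_{m\le N}\frac{\tau}{t_m}\cdot\frac{1+Ms^*/\tau}{1+Ma_m/b_m}.
\]
By \eqref{eq:between}, $s^*/\tau>a_m/b_m$ for all $m\le N$. So each of these functions is strictly increasing in $M$, and so is their minimum.
\end{proof}

The hypothesis of Theorem~\ref{thm:closed} cannot be replaced by a weaker condition on $(f,\mbf a)$.

\begin{proposition}\label{prop:sharp}
If $(f,\mbf a)$ is not average-decreasing, then for some positive $\mbf b$ the value of the game is strictly smaller than the number prescribed by Theorem~\ref{thm:closed}.
\end{proposition}
\begin{proof}
Even without the hypothesis, the prescribed number is at least $s+t$ whenever $s,t\ge0$ satisfy \eqref{eq:relax}. In case (i) this is because $\theta_k$ minimizes $\mbf z^\theta(V)$, and in case (ii) it is \eqref{eq:upper}.

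Choose $S_0\subsetneq S\subsetneq V$ with $\gamma(S_0)<\gamma(S)$. Take $\mbf z\in\cP(f)$ that vanishes outside $S_0$ and has $\mbf z(S_0)=f(S_0)$. Choose $s_0\ge0$ so that $\mbf x=s_0\mbf u\vee\mbf z$ has total $f(V)$. Then $f(S_0)+s_0\mbf u(V\setminus S_0)\le f(V)$, so $s_0\le\gamma(S_0)<\gamma(S)$. Therefore
\[
\mbf x(S)=f(V)-s_0\mbf u(V\setminus S)>f(S).
\]
Put $\tilde{\mbf z}=(1-\varepsilon)\mbf z+\varepsilon^2\mbf 1_V$ and $\tilde s=(1-\varepsilon)s_0$. For small $\varepsilon>0$, the vector $\tilde{\mbf z}$ is positive and lies in $\cP(f)$. Also, $\tilde s\mbf u\vee\tilde{\mbf z}$ has total at most $(1-\varepsilon)f(V)+n\varepsilon^2\le f(V)$, and it still violates the constraint for $S$.

Let $K$ be the polygon of Lemma~\ref{lem:plane} for $\mbf w=\tilde{\mbf z}$. The violated constraint gives a linear function with non-negative coefficients that strictly separates $(\tilde s,1)$ from $K$. As $K$ is compact, we may perturb the coefficients to be positive. So there is $c>0$ with $\tilde s+c>\max_{(s,t)\in K}(s+ct)$. Now take $b_i=c/\tilde z_i$. By Lemma~\ref{lem:plane} this maximum is the value of the game, while the pair $(\tilde s,c)$ satisfies \eqref{eq:relax}.
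\end{proof}

\section{Fixed Main and Consolation Prize Money}\label{sec:quiz}

\subsection{Results}

We return to the quiz show game, with the questions labeled so that $\alpha_1\le\dots\le\alpha_n$. Let $F=1-\prod_{i=1}^n\alpha_i$ and $H_m=\rho_1+\dots+\rho_m$, with $H_0=0$. Define
\[
\delta=\min_{1\le j\le n}\frac{1-\prod_{i>n-j}\alpha_i}{j},\qquad
d_m=\frac{F\rho_m}{H_m+(n-m)\rho_m},\qquad
N=|\{m\in V:d_m>\delta\}|,
\]
and let $J$ be a value of $j$ attaining $\delta$. None of these quantities depends on the budgets.

\begin{theorem}\label{thm:quiz}
In the quiz show game we have $N<n$, and the solution is as follows.
\begin{enumerate}
\item[(i)] Suppose $M/C>H_N/(n-N)$. Let $k=\min\{m:M(n-m)\le CH_m\}$. The value and an optimal strategy for the contestant are
\[
v=v_k=\frac{F\,(M+C\rho_k)}{H_k+(n-k)\rho_k},\qquad x^k_i=\frac{F\max\{\rho_i,\rho_k\}}{H_k+(n-k)\rho_k}.
\]
It is optimal for the host to set $r_i=\rho_iv/F$ for $i<k$ and $r'_i=v/F$ for $i>k$, and to put the rest of both budgets on question $k$.
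\item[(ii)] Suppose $M/C\le H_N/(n-N)$. The value and an optimal strategy for the contestant are
\[
v=C\delta+M\,\frac{F-(n-N)\delta}{H_N},\qquad
x_i^*=\begin{cases}\rho_i\,\dfrac{F-(n-N)\delta}{H_N},&i\le N,\\[6pt] \delta,&i>N.\end{cases}
\]
It is optimal for the host to give each question $i\le N$ a main prize of $M\rho_i/H_N$, to give each question $i>N$ a consolation prize of $M/H_N$, and to divide the remaining consolation money equally among questions $n-J+1,\dots,n$.
\end{enumerate}
We have $v=v_k$ if and only if $M/C\ge H_N/(n-N)$. For fixed $C$, the ratio $v/v_k$ is non-decreasing in $M$, and strictly increasing up to this threshold.
\end{theorem}
\begin{proof}
The game is average-decreasing, and \eqref{eq:quiz} gives
\[
U_m=H_m/M,\qquad W_m=(n-m)/C,\qquad t_m=Cd_m.
\]
Among sets of a given size, $g$ is minimized by the easiest questions. Hence $\tau=C\delta$, and we may take $R=\{n-J+1,\dots,n\}$. So $N$ is the same as in Section~\ref{sec:closed}, and $U_N\ge W_N$ reads $M/C\le H_N/(n-N)$. Substituting into Theorem~\ref{thm:closed} gives the solution and the criterion for $v=v_k$. The last statement is Corollary~\ref{cor:ratio}, applied with $a_i=1/\rho_i$.
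\end{proof}

The last statement proves the conjecture of \cite{yao2026}. The strategies in case (i) are theirs; what is new in that case is the exact range in which they are optimal. In case (ii), the contestant makes the least likely consolation prize as likely as it can be, namely $\delta$. Subject to that, she does the same for the main prizes. She need not know the budgets exactly, since one strategy is optimal throughout this range.

Corollary~\ref{cor:iff} and Theorem~\ref{thm:closed} show that her optimal point of $\cB(g)$ is unique unless $M(n-k)=CH_k$. Below the threshold we can also list all the host's optimal allocations, apart from a degenerate case.

\begin{corollary}\label{cor:host}
Suppose $M/C<H_N/(n-N)$ and $d_{N+1}\ne\delta$. The host's optimal allocations are exactly the mixtures of those in Theorem~\ref{thm:quiz}(ii), over the possible choices of $J$.
\end{corollary}
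\begin{proof}
Such mixtures are optimal. Conversely, take an optimal allocation; it and $\mbf x^*$ are best responses to each other. Since $d_{N+1}<\delta$, both inequalities in \eqref{eq:between} are strict. So $x_i^*/\rho_i$ is minimal exactly for $i\le N$, and $x_i^*$ is minimal exactly for $i>N$. Hence $r_i=0$ for $i>N$, and $r'_i=0$ for $i\le N$.

Write $\mbf y=\mu_0\mbf 1_V+\sum_{j\ge1}\mu_j\mbf 1_{S_j}$, where $\mu_0\ge0$, the other $\mu_j$ are positive, and the $S_j$ are nested nonempty proper subsets of $V$. By \eqref{eq:greedy}, $\mbf x^*(S_j)=g(S_j)$ for each $j$. The ratio $x_i^*/\rho_i$ is non-decreasing in $i$ and constant for $i\le N$. So \eqref{eq:tight} shows that $S_j$ is a final segment of $\{N+1,\dots,n\}$. Thus $g(S_j)=\delta|S_j|$, and $|S_j|$ is a possible choice of $J$.

For $i\le N$ we now have $r_i=\mu_0\rho_i$, so $\mu_0=M/H_N$. Each question $i>N$ receives this amount of consolation money, and the rest is spread uniformly over the sets $S_j$, as required.
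\end{proof}

\begin{remark}
Theorem~\ref{thm:closed} also solves the game with discounting, a feature of the original problem of \cite{kadane1969}. Suppose each correct answer multiplies all later prizes by $\beta\in(0,1]$. This is the general game with
\[
f(S)=1-\prod_{i\in S}\beta\alpha_i,\qquad a_i=\frac{M\alpha_i}{1-\beta\alpha_i},\qquad b_i=\frac{C(1-\alpha_i)}{1-\beta\alpha_i}.
\]
If $j$ immediately follows $i$ in $\sigma$, then $a_jx_j^\sigma=\beta\alpha_j\,a_ix_i^\sigma$. So the payoff is decreasing and the theorem applies.
\end{remark}

\subsection{Numerical Results}

\cite{yao2026} computed values numerically for two families of examples with $C=1$. Table~\ref{tab:ex} gives the exact answers from Theorem~\ref{thm:quiz}. The formulas agree with each value that they report below the threshold.

\begin{table}[h]
\centering
\caption{Exact solutions for $C=1$}\label{tab:ex}
\medskip
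\begin{tabular}{c|c|c|c|c|c}
$\mbf\alpha^T$&$F$&$\delta$&$N$&Threshold&$v$ below the threshold\\ \hline
$(0.2,0.4,0.9)$&$0.928$&$0.1$&$2$&$5.5$&$0.1+0.828M/5.5$\\
$(0.2,0.8,0.9)$&$0.856$&$0.1$&$1$&$2$&$0.1+0.164M$
\end{tabular}
\end{table}

In the second family their Corollary~5 requires $M>4.25$, whereas the true threshold is $2$. For $M\le2$, the contestant's strategy is $\mbf x^*=(0.656,0.1,0.1)^T$. She realizes it by using the order $(3,2,1)$ with probability $4/9$ and the order $(3,1,2)$ otherwise. For $M=1$, the host's unique optimal prizes are $\mbf r=(1,0,0)^T$ and $\mbf r'=(0,1/4,3/4)^T$, so $\mbf y^*=(1/4,1/4,3/4)^T$. This shows that the two-level strategies cannot be omitted from Theorem~\ref{thm:value}.

The same family shows that Corollary~\ref{cor:ratio} needs a hypothesis. Exchanging $\mbf a$ and $\mbf b$ changes neither $v$ nor $v_k$, and both are homogeneous in $(\mbf a,\mbf b)$. After the exchange, the ratio $v/v_k$ at $M$ is therefore the original ratio at $1/M$, which is strictly decreasing for $M\ge1/2$.

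\section{Conclusion}

We have solved the quiz show game with two fixed budgets in closed form, and have given a value formula and a strongly polynomial algorithm for the general game. The closed form exists because only two of the polymatroid constraints limit what the contestant can guarantee: the one for the set of all questions, and the one for a group of the easiest questions. A natural next step is to bound the size of each individual prize, and to ask whether a comparable reduction survives.

\begin{thebibliography}{}

\bibitem[Agnetis et~al., 2009]{agnetis2009}
Agnetis, A., Detti, P., Pranzo, M., and Sodhi, M.~S. (2009).
\newblock Sequencing unreliable jobs on parallel machines.
\newblock {\em Journal of Scheduling}, 12:45--54.

\bibitem[Edmonds, 1970]{edmonds1970}
Edmonds, J. (1970).
\newblock Submodular functions, matroids, and certain polyhedra.
\newblock In {\em Combinatorial Structures and Their Applications}, pages 69--87. Gordon and Breach.

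\bibitem[Frederickson and Johnson, 1984]{frederickson1984}
Frederickson, G.~N. and Johnson, D.~B. (1984).
\newblock Generalized selection and ranking: Sorted matrices.
\newblock {\em SIAM Journal on Computing}, 13:14--30.

\bibitem[Fujishige, 1980]{fujishige1980}
Fujishige, S. (1980).
\newblock Lexicographically optimal base of a polymatroid with respect to a weight vector.
\newblock {\em Mathematics of Operations Research}, 5(2):186--196.

\bibitem[Hellerstein and Lidbetter, 2023]{hellerstein2023}
Hellerstein, L. and Lidbetter, T. (2023).
\newblock A game theoretic approach to a problem in polymatroid maximization.
\newblock {\em European Journal of Operational Research}, 305(2):979--988.

\bibitem[Iwata, 2002]{iwata2002}
Iwata, S. (2002).
\newblock A fully combinatorial algorithm for submodular function minimization.
\newblock {\em Journal of Combinatorial Theory, Series B}, 84:203--212.

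\bibitem[Izquierdo and Rafels, 2001]{izquierdo2001}
Izquierdo, J.~M. and Rafels, C. (2001).
\newblock Average monotonic cooperative games.
\newblock {\em Games and Economic Behavior}, 36:174--192.

\bibitem[Kadane, 1969]{kadane1969}
Kadane, J.~B. (1969).
\newblock Quiz show problems.
\newblock {\em Journal of Mathematical Analysis and Applications}, 26:609--623.

\bibitem[Kodialam, 2001]{kodialam2001}
Kodialam, M.~S. (2001).
\newblock The throughput of sequential testing.
\newblock In {\em Integer Programming and Combinatorial Optimization}, pages 280--292. Springer.

\bibitem[Lidbetter, 2020]{lidbetter2020}
Lidbetter, T. (2020).
\newblock Search and rescue in the face of uncertain threats.
\newblock {\em European Journal of Operational Research}, 285(3):1153--1160.

\bibitem[Megiddo, 1979]{megiddo1979}
Megiddo, N. (1979).
\newblock Combinatorial optimization with rational objective functions.
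\newblock {\em Mathematics of Operations Research}, 4:414--424.

\bibitem[Nagano, 2007]{nagano2007}
Nagano, K. (2007).
\newblock A strongly polynomial algorithm for line search in submodular polyhedra.
\newblock {\em Discrete Optimization}, 4:349--359.

\bibitem[Norton et~al., 1992]{norton1992}
Norton, C.~H., Plotkin, S.~A., and Tardos, {\'E}. (1992).
\newblock Using separation algorithms in fixed dimension.
\newblock {\em Journal of Algorithms}, 13:79--98.

\bibitem[Yao et~al., 2026]{yao2026}
Yao, M., Lidbetter, T., and Baykal-G{\"u}rsoy, M. (2026).
\newblock Quiz show games: Searching with bimodal hiding.
\newblock {\em arXiv preprint arXiv:2607.12867}.

\end{thebibliography}

\end{document}
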